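\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Convergence of the Natural Wake-Sleep Algorithm\\ Without Time-Scale Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

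\begin{abstract}
The wake-sleep algorithm trains a generative model and a recognition model on two different losses, which use opposite orders of the Kullback-Leibler (KL) divergence and different input distributions.
For general models, its classical justification requires a recognition model that can represent the posterior and a sleep phase that is run to completion after every wake step.
We show that natural gradients remove the second requirement.
If the recognition model is a conditional exponential family containing the posteriors, natural wake-sleep is exactly a Riemannian gradient flow of the variational free energy, for every ratio of the learning rates.
We deduce global convergence for models on finite state spaces with weight decay, convergence up to Heywood cases for factor analysis with any number of factors, and convergence to the maximum likelihood solution from almost every initialization for probabilistic principal component analysis.
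Up to a scalar, the inverse Fisher matrix is the only preconditioner that provides such a guarantee without depending on the generative model.
We also treat the sample-based algorithm, where a Fisher estimate from a batch of fixed size suffices, and reweighted wake-sleep with tabular recognition models and any number of particles.
The proofs express the two gradients in dual coordinates, where their Fisher inner product is a symmetrized KL divergence.
\end{abstract}

\section{Introduction}\label{sec:intro}
The wake-sleep algorithm was introduced by \citet{hinton95} to train the Helmholtz machine \citep{dayan95}.
It has since been applied to factor analysis \citep{neal97}, extended to several importance-weighted particles \citep{bornschein15,le19}, and combined with the natural gradient of \citet{amari98} in the work of \citet{ay20} and \citet{varady22}.
Its wake phase fits a generative model to data that have been completed by a recognition model.
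Its sleep phase fits the recognition model to \emph{dreams}, that is, samples from the generative model.
A standard objection is that the two phases do not optimize a common objective (see, e.g., \citealp{kingma14}).

The closest analysis to ours is that of \citet{ikeda98}.
They give a geometric convergence argument for the model with one Gaussian factor, which we do not use.
For general models, their guarantee needs two conditions: the recognition model can represent the posterior, and the sleep phase is completed between wake steps.
\citet{ay20} likewise obtains a gradient method under this separation of time scales.
Implementations, however, alternate single steps of the two phases.
The natural wake-sleep method of \citet{varady22} works in this way and performs well in experiments.
To our knowledge, it has remained open whether that method converges at a fixed ratio of learning rates, even when the posterior can be represented.

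We answer this question for recognition models that are conditional exponential families.
Specifically, let $\theta$ be the natural parameter of the recognition model and $\theta^*$ that of the posterior.
The natural gradient of the free energy is $\theta-\theta^*$, whatever the data distribution is.
The ordinary gradient of the sleep loss is a difference of expectation parameters, taken under the dream distribution.
Convexity makes the pairing of these two vectors nonnegative, however much the dreams differ from the data.
This leads to the following contributions:
\begin{enumerate}
\item We prove that natural wake-sleep is a gradient flow of the free energy in an explicit metric (Theorem~\ref{thm:main}).
We bound its local relaxation time on both sides in terms of the rate of the EM algorithm (Theorem~\ref{thm:rate}).

\item We establish global convergence on finite state spaces, although the free energy is bounded as a function of $\theta$ and so does not confine it (Theorem~\ref{thm:finite}).
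Theorem~\ref{thm:fa} covers factor analysis and probabilistic principal component analysis (PCA).

\item We show that the Fisher metric is necessary.
Any other preconditioner that does not depend on the generative model, apart from scalar multiples, can destabilize the unique maximum likelihood solution (Theorem~\ref{thm:necessity}).

\item We prove convergence of the sample-based algorithm on finite state spaces, with an $O(N^{-1/2})$ bound on the squared stationarity error after $N$ steps (Theorem~\ref{thm:sgd}).
Both phases share one step size sequence, and the batch used for the Fisher matrix does not grow with $N$.

\item For tabular recognition models, we prove that natural \emph{reweighted} wake-sleep improves the importance-weighted likelihood bound monotonically and converges, for every number of particles (Theorem~\ref{thm:rws}).
\end{enumerate}
These results retain the classical condition that the posterior can be represented.
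Proposition~\ref{prop:inexact} quantifies what remains without it.
Deep factorial recognition networks are in general not exponential families and are not covered.

\subsection*{Notation}
We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, and $\norm{u}_Q^2=u^TQu$.
The symbols $\succ$ and $\succeq$ refer to the usual order on symmetric matrices.
The extreme eigenvalues of a matrix with real spectrum are $\lambda_{\min}$ and $\lambda_{\max}$.
The KL divergence is $D(\cdot\Vert\cdot)$, and $D_{\rm sym}(p,q)=D(p\Vert q)+D(q\Vert p)$.
Analytic means real analytic, and null sets refer to Lebesgue measure.
A \emph{strict saddle} is a critical point at which the Hessian has a negative eigenvalue.

\section{Preliminaries and Wake-Sleep Dynamics}\label{sec:prelim}
This section fixes the models, the two losses and the dynamics.
Background on exponential families and dual coordinates can be found in \citet{amari16}.

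\subsection{Generative Models and Recognition Families}
Let $x\in\mathcal X$ be visible, let $h\in\cH$ be hidden, and let $\mu$ be the data distribution on $\mathcal X$.
The generative model $p_w(x,h)$ has a parameter $w$ in an open set $W\subset\R^m$.
The goal is to minimize
\[
\cL(w)=-\E_{x\sim\mu}\log p_w(x)+r(w),
\]
where the penalty $r$ may be zero.
The recognition model is a conditional exponential family
\[
q_\theta(h|x)=\exp\big(\theta^TT(x,h)-\psi_x(\theta)\big),\qquad \theta\in\Theta,
\]
with respect to a reference measure on $\cH$, where $\Theta\subset\R^d$ is open and convex.
Averaging the log-partition function over data and over dreams gives
\[
\psi_\mu=\E_{x\sim\mu}\psi_x,\qquad \psi_w=\E_{x\sim p_w}\psi_x,\qquad
G_\mu=\nabla^2\psi_\mu,\qquad G_w=\nabla^2\psi_w .
\]
The matrix $G_\mu(\theta)$ is the Fisher matrix of the joint distribution $\mu(x)q_\theta(h|x)$.
The coordinates dual to $\theta$ are $\eta=\nabla\psi_\mu(\theta)$.

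\subsection{Free Energy, Sleep Loss and Natural Gradient Dynamics}
The wake phase descends the free energy in $w$, and the sleep phase descends the sleep loss in $\theta$:
\begin{align}
\cF(w,\theta)&=\cL(w)+\E_{x\sim\mu}D\big(q_\theta(\cdot|x)\,\Vert\,p_w(\cdot|x)\big),\label{eq:F}\\
\cS(w,\theta)&=-\E_{(x,h)\sim p_w}\log q_\theta(h|x)=\psi_w(\theta)-\theta^T\E_{p_w}T.\label{eq:S}
\end{align}
Up to the penalty, $-\cF$ is the evidence lower bound.
Alternating minimization of $\cF$ is the EM algorithm when the posterior can be represented \citep{nealhinton98}.
For learning rates $a,b>0$, the \emph{natural wake-sleep flow} is
\begin{equation}\label{eq:flow}
\dot w=-a\,P(w)^{-1}\nabla_w\cF(w,\theta),\qquad
\dot\theta=-b\,G_\mu(\theta)^{-1}\nabla_\theta\cS(w,\theta).
\end{equation}
Here $P(w)\succ0$ is arbitrary. For example, it may be the identity or the Fisher matrix of $p_w(x,h)$.
The preconditioner $G_\mu^{-1}$ is the one used by \citet{varady22}: it is computed on the data, although the gradient it multiplies is computed on dreams.
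Since the natural gradient is invariant, the second equation can be implemented in any parametrization of the recognition family.

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}
\item[(a)] There is a map $\theta^*:W\to\Theta$ such that $p_w(h|x)=q_{\theta^*(w)}(h|x)$.
\item[(b)] $G_\mu(\theta)\succ0$ for all $\theta$, and $\mu$ is absolutely continuous with respect to each marginal $p_w(x)$.
\item[(c)] The maps $\cL$, $\theta^*$, $P$, $\psi_\mu$ and $(w,\theta)\mapsto\psi_w(\theta)$ are analytic, and $\psi_\mu,\psi_w$ can be differentiated in $\theta$ under the expectation.
\end{enumerate}
\end{assumption}

Condition (a) holds whenever $\log p_w(x,h)=\theta^*(w)^TT(x,h)+u_w(x)$ for some function $u_w$.
This includes the usual models fitted by EM, such as mixtures of exponential families, hidden Markov models, latent trees, Boltzmann machines and factor analysis.
We do not assume that $\mu$ belongs to the generative model or is close to it.

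\section{Convergence Analysis in Continuous Time}\label{sec:cont}
We first record two known facts in the form that we need.
The first is the argument of \citet{lojasiewicz84}; see also \citet{absil05}.
The second follows from \citet{lee19}.

\begin{proposition}[Convergence of descent flows]\label{prop:general}
Let $X$ be a smooth vector field on an open set $U\subset\R^n$, and consider $\dot z=X(z)$.
\begin{enumerate}
\item[(i)] Let $f:U\to\R$ be analytic. Suppose that for each compact subset of $U$ there is $c>0$ such that, on that subset,
\begin{equation}\label{eq:descent}
\nabla f^TX\le-c\norm{\nabla f}^2,\qquad c\norm X\le\norm{\nabla f}.
\end{equation}
Then each maximal forward solution either eventually stays outside every compact subset of $U$, or exists for all $t\ge0$ and converges to a critical point of $f$.
\item[(ii)] The initial points whose solutions converge to an equilibrium at which the Jacobian of $X$ has an eigenvalue with positive real part form a null set.
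\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:general}.\end{proof}

To apply this proposition, we express both gradients through the same error vector.
Put
\[
e=\theta-\theta^*(w),\qquad J=\frac{\partial\theta^*}{\partial w},\qquad
\bar G(w,\theta)=\int_0^1G_w\big(\theta^*(w)+se\big)\,ds .
\]

\begin{lemma}[Gradients of the two losses]\label{lem:grad}
Under Assumption~\ref{ass}, $\cF$ is analytic, $\bar G\succ0$, and
\begin{equation}\label{eq:grads}
\nabla_\theta\cF=G_\mu(\theta)\,e,\qquad
\nabla_\theta\cS=\bar G\,e,\qquad
\nabla_w\cF=\nabla\cL-J^T\big(\nabla\psi_\mu(\theta)-\nabla\psi_\mu(\theta^*)\big).
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:grad}.\end{proof}

The first two identities are conditional versions of a known property: the natural gradient of each order of the KL divergence is linear in one of the two dual coordinate systems.
\citet[Section 2.3]{datar25} state both versions on the simplex, and the first also underlies stochastic variational inference \citep{hoffman13}.
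Here the two losses average over different inputs, but this affects only the positive definite matrices in front of $e$.
We obtain the main result.

\begin{theorem}[Natural wake-sleep is a gradient flow]\label{thm:main}
Let Assumption~\ref{ass} hold and let $a,b>0$ be arbitrary.
\begin{enumerate}
\item[(i)] The flow \eqref{eq:flow} is the gradient flow of $\cF$ in the Riemannian metric
\begin{equation}\label{eq:metric}
\cM=\begin{bmatrix}a^{-1}P&0\\0&b^{-1}G_\mu\bar G^{-1}G_\mu\end{bmatrix}.
\end{equation}
Along every solution,
\begin{equation}\label{eq:diss}
\frac{d\cF}{dt}=-a\norm{\nabla_w\cF}_{P^{-1}}^2-b\,\E_{x\sim p_w}D_{\rm sym}\big(q_\theta(\cdot|x),p_w(\cdot|x)\big).
\end{equation}
\item[(ii)] The equilibria are the points $(w,\theta^*(w))$ with $\nabla\cL(w)=0$.
Every solution with an accumulation point in $W\times\Theta$ converges to an equilibrium.
\item[(iii)] The initial points from which the solution converges to an equilibrium whose $w$-component is a strict saddle of $\cL$ form a null set.
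\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Thus the sleep phase decreases the same objective as the wake phase, without evaluating that objective or its gradient.
We next determine the cost of a finite sleep rate.
At an equilibrium with $\nabla^2\cL\succ0$, define
\[
\varrho=\lambda_{\max}\big((\nabla^2\cL+J^TG_\mu J)^{-1}J^TG_\mu J\big),\qquad
\tau_{\rm wake}=\frac1{a\,\lambda_{\min}(P^{-1}\nabla^2\cL)},\qquad
\tau_{\rm sleep}=\frac1{b(1-\varrho)} .
\]
The number $\varrho\in[0,1)$ is the local contraction factor of EM \citep{dempster77}.
The time $\tau_{\rm wake}$ is the relaxation time of $\dot w=-aP^{-1}\nabla\cL$, which is the flow with a completed sleep phase.

\begin{theorem}[Bounds on the relaxation time]\label{thm:rate}
Under Assumption~\ref{ass}, consider an equilibrium with $\nabla^2\cL\succ0$.
Let $\kappa_-\le\kappa_+$ be the extreme eigenvalues of $G_\mu^{-1}G_w$ there.
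All eigenvalues of the linearization of \eqref{eq:flow} are real and negative.
If $-1/\tau$ is the one closest to zero, then
\[
\max\Big\{\tau_{\rm wake},\frac{\tau_{\rm sleep}}{\kappa_+}\Big\}\le\tau\le\tau_{\rm wake}+\frac{\tau_{\rm sleep}}{\kappa_-}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:rate}.\end{proof}

For example, suppose that $\mu=p_w$, $r=0$ and $P$ is the Fisher matrix of $p_w(x,h)$.
Then $\kappa_\pm=1$ and $P=\nabla^2\cL+J^TG_\mu J$, so $a=b$ gives $\tau_{\rm wake}=\tau_{\rm sleep}$.
In this case, completing the sleep phase after every wake step can at best halve the relaxation time.

\subsection{Global Convergence on Finite State Spaces}
By the \emph{finite setting} we mean the following.
The sets $\mathcal X$ and $\cH$ are finite, the reference measure is the counting measure, $W=\R^m$ and $\Theta=\R^d$.
The probabilities $p_w(x,h)$ are positive, and they, $r$ and $P$ are analytic in $w$.
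Finally, $\cL$ has compact sublevel sets, which any positive amount of weight decay ensures.

The free energy confines $w$ in this setting, but it does not confine $\theta$.
It stays finite as $q_\theta$ becomes deterministic, while $G_\mu^{-1}$ blows up.
The next proof rules out this behavior by studying the flow in the $\eta$ coordinates, near the boundary of the polytope of expectations.
It allows empirical distributions $\mu$ without full support.

\begin{theorem}[Global convergence for finite models]\label{thm:finite}
In the finite setting, under Assumption~\ref{ass} and for all $a,b>0$, every solution of \eqref{eq:flow} exists for all $t\ge0$ and converges to a point $(w_\infty,\theta^*(w_\infty))$ with $\nabla\cL(w_\infty)=0$.
For almost every initial point, $\nabla^2\cL(w_\infty)\succeq0$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:finite}.\end{proof}

\subsection{Global Convergence for Factor Analysis}
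Let $h\sim\mathcal N(0,I_\ell)$ and $x|h\sim\mathcal N(Ah,\Lambda)$ in $\R^n$, where $\ell<n$ and $\Lambda=\diag(\lambda_1,\dots,\lambda_n)\succ0$.
Put $B=AA^T+\Lambda$ and $r=0$.
The recognition model is $\mathcal N(Rx,S)$ with unrestricted $S\succ0$.
It is an exponential family with natural parameter $(S^{-1}R,S^{-1})$ and contains all posteriors.
The data enter only through $C=\E_\mu xx^T\succ0$, so we may take $\mu=\mathcal N(0,C)$, and Assumption~\ref{ass} holds.
With the delta rule in the wake phase, \eqref{eq:flow} becomes
\begin{equation}\label{eq:fa}
\begin{aligned}
\dot A&=a\big(CR^T-A(RCR^T+S)\big),\\
\dot\Lambda&=a\big(\diag[(I-AR)C(I-AR)^T+ASA^T]-\Lambda\big),\\
\dot R&=b\,(A^T-RB)\,C^{-1},\\
\dot S&=b\big((I-RA)(I-RA)^T+R\Lambda R^T-S\big).
\end{aligned}
\end{equation}
For one factor, these are the averaged updates of \citet{neal97} apart from the matrix $C^{-1}$.
That matrix amounts to whitening the input of the recognition network.
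Probabilistic PCA is the case $\Lambda=\lambda I$, in which $\diag[\cdot]$ is replaced by $n^{-1}\tr[\cdot]\,I$.

\begin{theorem}[Global convergence for linear Gaussian models]\label{thm:fa}
For every $C\succ0$ and all $a,b>0$, the solutions of \eqref{eq:fa} exist for all $t\ge0$.
\begin{enumerate}
\item[(i)] In factor analysis, either the solution converges to a critical point of $\cL$ together with its exact posterior, or $\min_i\lambda_i(t)\to0$ (a Heywood case).
The second alternative is impossible if the initial free energy is below the infimum of $\cL$ over models with $B\succ0$ and $\min_i\lambda_i=0$.
\item[(ii)] In probabilistic PCA, every solution converges.
For almost every initial point, the limit is a global maximizer of the likelihood together with its exact posterior.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:fa}.\end{proof}

The alternative in (i) reflects the likelihood itself, whose maximum can lie on the boundary.

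\subsection{Necessity of the Fisher Metric}
Consider a general sleep update
\begin{equation}\label{eq:general}
\dot\theta=-b\,M(\theta)\nabla_\theta\cS(w,\theta),
\end{equation}
where the smooth matrix $M(\theta)\succ0$ may depend on the recognition family and on the data, but not on the generative model.
If $M$ is a positive scalar function times $G_\mu^{-1}$, the flow remains a gradient flow of $\cF$, since the scalar can be absorbed in \eqref{eq:metric}.
Already for a linear recognition unit, no other choice works.

\begin{theorem}[Instability under other preconditioners]\label{thm:necessity}
Let $q_\theta(\cdot|x)=\mathcal N(\theta^Tx,1)$ and $\mu=\mathcal N(0,C)$ on $\R^d$, so that $G_\mu=C\succ0$.
Suppose that $M(\theta_0)$ is not a multiple of $C^{-1}$ for some $\theta_0$.
For all $a,b>0$, there is a generative model with $W=\R$ and $P=1$ that satisfies Assumption~\ref{ass} and has the following properties:
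\begin{enumerate}
\item[(i)] $\cL$ is a strongly convex quadratic function.
\item[(ii)] With the sleep update \eqref{eq:general}, the wake-sleep flow fails to converge from almost every initial point.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:necessity}.\end{proof}

\subsection{Robustness Analysis with Inexact Recognition Models}
We now drop Assumption~\ref{ass}(a).
This admits, for instance, a sigmoid belief network with one hidden layer and a factorial logistic recognition model.
Redefine $\theta^*(w)$ as the minimizer of $\cS(w,\cdot)$, and put
\[
V(w,\theta)=\cL(w)+\E_{x\sim\mu}D\big(q_\theta(\cdot|x)\,\Vert\,q_{\theta^*(w)}(\cdot|x)\big),\qquad
\rho_w(x,h)=\log\frac{p_w(h|x)}{q_{\theta^*(w)}(h|x)}.
\]

\begin{proposition}[Approximate stationarity]\label{prop:inexact}
In the finite setting with $G_\mu\succ0$, the map $\theta^*$ is well defined and analytic.
If a solution of \eqref{eq:flow} on $[0,t]$ satisfies $\max_{x,h}\norm{\nabla_w\rho_w(x,h)}_{P^{-1}}\le\varepsilon$ throughout, then
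\[
\frac1t\int_0^t\Big(\norm{\nabla_wV}_{P^{-1}}^2+\frac{2b}{a}\,\E_{x\sim p_w}D_{\rm sym}(q_\theta,q_{\theta^*})\Big)ds
\le\frac{2\big(V(w(0),\theta(0))-\min\cL\big)}{at}+\varepsilon^2 .
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:inexact}.\end{proof}

The error term $\varepsilon^2$ is not multiplied by any measure of the mismatch between dreams and data.

\section{Convergence Analysis in Discrete Time}\label{sec:disc}
We turn to an algorithm that replaces all expectations by samples.
Given $z_k=(w_k,\theta_k)$, draw the following three groups of variables independently:
\begin{enumerate}
\item a wake sample $x\sim\mu$, $h\sim q_{\theta_k}(\cdot|x)$;
\item a dream $(x',h')\sim p_{w_k}$ and a guess $h''\sim q_{\theta_k}(\cdot|x')$;
\item $s$ independent inputs $x_i\sim\mu$, each with two independent draws $h_i,\tilde h_i\sim q_{\theta_k}(\cdot|x_i)$.
\end{enumerate}
With $v_i=T(x_i,h_i)-T(x_i,\tilde h_i)$, the updates are
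\begin{equation}\label{eq:sgd}
\begin{aligned}
w_{k+1}&=w_k+\alpha_k\,a\,P(w_k)^{-1}\big(\nabla_w\log p_{w_k}(x,h)-\nabla r(w_k)\big),\\
\theta_{k+1}&=\theta_k+\alpha_k\,b\,\hat G^{-1}\big(T(x',h')-T(x',h'')\big),
\qquad \hat G=\frac1{2s}\sum_{i=1}^sv_iv_i^T+\frac1sI .
\end{aligned}
\end{equation}
Damped batch estimates of the Fisher matrix are also used by \citet{varady22}.
The matrix $\hat G^{-1}$ is biased.
We treat this bias as a relative perturbation of the natural gradient, as \citet[Section 4.1]{datar25} do for a fixed target distribution.
It multiplies a gradient that vanishes at equilibrium, and therefore leaves no residual error.
We measure stationarity by
\[
\Delta_k=\norm{\nabla\cL(w_k)}^2+\norm{\theta_k-\theta^*(w_k)}^2 .
\]

\begin{theorem}[Convergence of the sample-based algorithm]\label{thm:sgd}
In the finite setting, let Assumption~\ref{ass} hold, and fix $a,b>0$ and $z_0$.
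There are constants $s_0$ and $c_0$ such that, for every $s\ge s_0$ and every deterministic sequence $\alpha_k\ge0$, there is an event $\mathcal E$ of probability at least $1-c_0\sum_k\alpha_k^2$ with the following properties:
\begin{enumerate}
\item[(i)] The iterates \eqref{eq:sgd} are bounded on $\mathcal E$, and $\E\big[\mathbf 1_{\mathcal E}\sum_k\alpha_k\Delta_k\big]\le c_0$.
\item[(ii)] If $\sum_k\alpha_k=\infty$, then $\Delta_k\to0$ almost surely on $\mathcal E$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:sgd}.\end{proof}

In particular, take $\alpha_k=\sqrt{\delta/(c_0N)}$ for $k<N$ and $\alpha_k=0$ afterwards.
Then $\mathcal E$ has probability at least $1-\delta$, and
\[
\E\Big[\mathbf 1_{\mathcal E}\frac1N\sum_{k<N}\Delta_k\Big]\le\frac{c_0^{3/2}}{\sqrt{\delta N}} .
\]
No projection step is needed.
The constants come from compactness and depend on the model, the data, $a$, $b$ and $z_0$.

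\section{Convergence Analysis of Reweighted Wake-Sleep}\label{sec:rws}
Reweighted wake-sleep \citep{bornschein15} draws $K$ independent particles $h_1,\dots,h_K\sim q(\cdot|x)$ for each input and gives them normalized weights proportional to $p_w(x,h_i)/q(h_i|x)$.
Its update of $w$ descends the importance-weighted free energy of \citet{burda16},
\[
\cF_K(w,q)=-\E\log\Big(\frac1K\sum_{i=1}^K\frac{p_w(x,h_i)}{q(h_i|x)}\Big)+r(w).
\]
The recognition model is fitted to the dreams and also to the weighted particles.
The second target is $q^{(K)}(\cdot|x)$, the law of a particle resampled according to the weights.
Neither recognition update is defined as a gradient step on $\cF_K$.

We consider one unrestricted positive probability table $q(\cdot|x)$ for each $x$ in the support of $\mu$, and discard dreams outside that support.
The Fisher metric is $\sum_{x,h}\mu(x)\,dq(h|x)^2/q(h|x)$.
The natural reweighted wake-sleep flow is therefore
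\begin{equation}\label{eq:rws}
\begin{aligned}
\dot w&=-aP^{-1}\nabla_w\cF_K,\\
\dot q(h|x)&=b\,\frac{p_w(x)}{\mu(x)}\big(p_w(h|x)-q(h|x)\big)+b'\big(q^{(K)}(h|x)-q(h|x)\big).
\end{aligned}
\end{equation}

\begin{theorem}[Convergence for every number of particles]\label{thm:rws}
Consider any generative model of the finite setting.
For all $K\ge1$, $a,b>0$ and $b'\ge0$, the function $\cF_K$ is nonincreasing along \eqref{eq:rws}.
Every solution exists for all $t\ge0$ and converges to a point at which $\nabla\cL(w)=0$ and $q(\cdot|x)=p_w(\cdot|x)$ on the support of $\mu$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:rws}.\end{proof}

\section{Conclusions and Outlook}
For exponential recognition families that contain the posterior, natural wake-sleep optimizes a single objective, the variational free energy.
The difference between dreams and data changes only the metric in which this objective is descended.
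The sleep phase therefore need not be faster than the wake phase.
Among preconditioners that do not use the generative model, this property singles out the inverse Fisher matrix on the data.

Several questions remain.
Lemma~\ref{lem:grad} uses the flatness of the recognition family, and we have no substitute for it in deep recognition networks.
Theorem~\ref{thm:rws} uses separate tables, so it does not cover $K>1$ when parameters are shared between inputs.
It would also be useful to make the constants of Theorem~\ref{thm:sgd} explicit for particular models.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:general}}\label{app:general}
\begin{proof}
For (i), suppose that the first alternative fails.
Then the solution has an accumulation point $z_\infty\in U$.
It exists for all $t\ge0$, because a solution with finite maximal time eventually stays outside every compact set.
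Normalize $f(z_\infty)=0$, so that $f(z(t))$ decreases to $0$.
If this value is reached in finite time, \eqref{eq:descent} shows that the solution is constant and critical from then on.

Otherwise, we use the {\L}ojasiewicz gradient inequality: there are a closed ball around $z_\infty$, an exponent $\sigma\in(0,1)$ and $c_1>0$ such that $\norm{\nabla f}\ge c_1|f|^\sigma$ on the ball.
While the solution is in this ball, \eqref{eq:descent} gives
\[
-\frac{d}{dt}f^{1-\sigma}\ge(1-\sigma)\,c\,f^{-\sigma}\norm{\nabla f}^2\ge c_2\norm{\dot z},\qquad c_2=(1-\sigma)c^2c_1 .
\]
Choose $t_0$ such that $\norm{z(t_0)-z_\infty}+f(z(t_0))^{1-\sigma}/c_2$ is smaller than the radius.
After $t_0$, the solution cannot leave the ball and has finite length.
It therefore converges to $z_\infty$.
Since $\int_{t_0}^\infty\norm{\nabla f}^2dt<\infty$, this point is critical.

For (ii), multiply $X$ by a smooth positive function that makes it complete.
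This preserves the orbits, their limits, and the signs of the real parts of the eigenvalues at equilibria.
The time-one map is then a diffeomorphism of $U$.
By \citet[Theorem 2]{lee19}, for a $C^1$ self-map with everywhere nonsingular Jacobian, the points whose iterates converge to a fixed point with an eigenvalue of modulus greater than one form a null set.
This gives (ii).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:grad}}\label{app:grad}
\begin{proof}
We have $\nabla\psi_x(\theta)=\E_{q_\theta(\cdot|x)}T$ and $\nabla^2\psi_x(\theta)=\Cov_{q_\theta(\cdot|x)}T$.
By Assumption~\ref{ass}(a), equation~\eqref{eq:F} becomes
\begin{equation}\label{eq:bregman}
\cF(w,\theta)=\cL(w)+\psi_\mu(\theta^*)-\psi_\mu(\theta)+(\theta-\theta^*)^T\nabla\psi_\mu(\theta).
\end{equation}
This function is analytic, and differentiating it gives the first and third identities.
The same assumption gives $\E_{p_w}T=\nabla\psi_w(\theta^*)$.
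Hence, by \eqref{eq:S},
\[
\nabla_\theta\cS=\nabla\psi_w(\theta)-\nabla\psi_w(\theta^*)=\bar Ge .
\]
Finally, if $v^TG_w(\theta)v=0$, then $v^T\nabla^2\psi_x(\theta)v=0$ for $p_w$-almost every $x$, and hence for $\mu$-almost every $x$.
Since $G_\mu\succ0$, this forces $v=0$.
Thus $G_w\succ0$ everywhere, and $\bar G\succ0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Eliminating $e$ from \eqref{eq:grads} gives
\[
\dot\theta=-b\,G_\mu^{-1}\bar G\,G_\mu^{-1}\nabla_\theta\cF .
\]
So \eqref{eq:flow} is $\dot z=-\cM^{-1}\nabla\cF$ with $z=(w,\theta)$, and $\cM$ is smooth, symmetric and positive definite.
Moreover,
\[
\nabla_\theta\cF^T\dot\theta=-b\,e^T\bar Ge=-b\,\E_{x\sim p_w}\big[(\theta-\theta^*)^T(\nabla\psi_x(\theta)-\nabla\psi_x(\theta^*))\big].
\]
The expression in brackets is the symmetrized KL divergence between $q_\theta(\cdot|x)$ and $q_{\theta^*}(\cdot|x)$.
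This proves (i).

By \eqref{eq:grads}, $\nabla\cF=0$ holds exactly when $e=0$ and $\nabla\cL=0$.
The eigenvalues of $\cM$ are bounded above and away from zero on compact sets, so \eqref{eq:descent} holds with $f=\cF$.
Proposition~\ref{prop:general}(i) gives (ii).

At an equilibrium, \eqref{eq:bregman} shows that the quadratic form of $\nabla^2\cF$ is
\begin{equation}\label{eq:hess}
Q(u,v)=u^T\nabla^2\cL\,u+\norm{v-Ju}_{G_\mu}^2 .
\end{equation}
The Jacobian of the flow is $-\cM^{-1}\nabla^2\cF$, which is similar to the symmetric matrix $-\cM^{-1/2}\nabla^2\cF\,\cM^{-1/2}$.
If $u^T\nabla^2\cL\,u<0$, then $Q(u,Ju)<0$, so this matrix has a positive eigenvalue.
Proposition~\ref{prop:general}(ii) gives (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
\begin{proof}
The form \eqref{eq:hess} is now positive definite.
The similarity just noted shows that the spectrum is real and negative, and that
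\[
\tau=\max_{(u,v)\ne0}\frac{a^{-1}\norm u_P^2+b^{-1}v^TG_\mu G_w^{-1}G_\mu v}{Q(u,v)},
\]
where we used $\bar G=G_w$ at $e=0$.
The maximum of a sum of two nonnegative functions lies between the larger of their maxima and the sum of their maxima.
We treat the two terms separately.

Since $\min_vQ(u,v)=u^T\nabla^2\cL\,u$, the first term has maximum $\tau_{\rm wake}$.
For the second, write $v=Ju+y$, so that $Q=\norm u_{\nabla^2\cL}^2+\norm y_{G_\mu}^2$.
Put $Z=G_\mu^{1/2}J(\nabla^2\cL)^{-1/2}$.
The definition of $\varrho$ gives $\norm Z^2=\varrho/(1-\varrho)$, and hence
\[
\max_{(u,v)\neq0}\frac{\norm v_{G_\mu}^2}{Q(u,v)}=\big\lVert[\,Z\ \ I\,]\big\rVert^2=1+\norm Z^2=\frac1{1-\varrho}.
\]
Since $\kappa_+^{-1}G_\mu\preceq G_\mu G_w^{-1}G_\mu\preceq\kappa_-^{-1}G_\mu$, the maximum of the second term lies between $\tau_{\rm sleep}/\kappa_+$ and $\tau_{\rm sleep}/\kappa_-$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:finite}
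\begin{proof}
Consider a maximal solution on $[0,t_{\max})$.
Since $\cL\le\cF$ and $\cF$ is nonincreasing, $w(t)$ stays in a compact set $\cK$.
By Theorem~\ref{thm:main}, it suffices to show that $\theta(t)$ is bounded.

We first describe the dual coordinates.
Let
\[
\cP=\sum_x\mu(x)\operatorname{conv}\{T(x,h):h\in\cH\},\qquad
\varphi(\eta)=\sup_\theta\big(\theta^T\eta-\psi_\mu(\theta)\big).
\]
The set $\cP$ is a polytope with support function $\sigma(\theta)=\sum_x\mu(x)\max_h\theta^TT(x,h)$.
The function $\varphi$ is convex and lower semicontinuous.
From $\sigma\le\psi_\mu\le\sigma+\log|\cH|$ we get $-\log|\cH|\le\varphi\le0$ on $\cP$.
Since $G_\mu\succ0$, the map $\nabla\psi_\mu$ is a diffeomorphism from $\R^d$ onto an open set $O\subset\cP$, with inverse $\nabla\varphi$.
The curve $\eta(t)=\nabla\psi_\mu(\theta(t))$ satisfies
\begin{equation}\label{eq:speed}
\dot\eta=-b\nabla_\theta\cS,\qquad\norm{\dot\eta}\le\beta:=2b\max_{x,h}\norm{T(x,h)}.
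\end{equation}

Next, we show that $\varphi(\eta(t))$ decreases quickly when $\theta$ is large.
There is $c>0$ such that, for all $w\in\cK$,
\begin{equation}\label{eq:coercive}
\cS(w,\theta)\ge\sum_{x,h}p_w(x,h)\Big(\max_{h'}\theta^TT(x,h')-\theta^TT(x,h)\Big)\ge c\norm\theta .
\end{equation}
Indeed, the middle expression is continuous, and it is positively homogeneous in $\theta$.
It vanishes only if $\theta^TT(x,\cdot)$ is constant for each $x$, which forces $\theta=0$ because $G_\mu\succ0$.
Convexity of $\cS(w,\cdot)$ and $\cS(w,0)=\log|\cH|$ now give
\begin{equation}\label{eq:drift}
\frac d{dt}\varphi(\eta)=-b\,\theta^T\nabla_\theta\cS\le-b\big(c\norm\theta-\log|\cH|\big).
\end{equation}

Suppose that $\norm{\theta(t_j)}\to\infty$ along a sequence $t_j\to t_{\max}$.
After passing to a subsequence, $\eta(t_j)\to\xi\in\cP$.
We have $\xi\notin O$, since otherwise $\theta(t_j)$ would converge.
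We claim that there is $\gamma>0$ with
\begin{equation}\label{eq:upper}
\varphi(\eta)\le\varphi(\xi)+\gamma\norm{\eta-\xi}\qquad\text{for all }\eta\in\cP.
\end{equation}
This is a quantitative form of the upper semicontinuity of convex functions on polytopes \citep{gale68}.
Choose $\varepsilon>0$ such that all defining inequalities of $\cP$ that are inactive at $\xi$ hold on the closed ball of radius $\varepsilon$ around $\xi$.
For $\eta\in\cP\setminus\{\xi\}$, the point $\xi+\varepsilon(\eta-\xi)/\norm{\eta-\xi}$ then lies in $\cP$.
If $\norm{\eta-\xi}\le\varepsilon$, convexity gives \eqref{eq:upper} with $\gamma=\varepsilon^{-1}\log|\cH|$.
For larger distances it follows from the bounds on $\varphi$.

Choose $R_0$ with $b(cR_0-\log|\cH|)\ge3\gamma\beta$.
The image of $\{\norm\theta\le R_0\}$ under $\nabla\psi_\mu$ is compact and does not contain $\xi$.
So there is $\delta\in(0,t_{\max})$ such that $\norm{\eta(t)-\xi}\le2\beta\delta$ implies $\norm{\theta(t)}>R_0$.
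For large $j$, equation~\eqref{eq:speed} gives $\norm{\eta(t)-\xi}\le2\beta\delta$ on all of $[t_j-\delta,t_j]$.
Integrating \eqref{eq:drift} and using \eqref{eq:upper}, we obtain
\[
\varphi(\eta(t_j))\le\varphi(\eta(t_j-\delta))-3\gamma\beta\delta\le\varphi(\xi)-\gamma\beta\delta .
\]
This contradicts the lower semicontinuity of $\varphi$ at $\xi$.
Hence $\theta(t)$ is bounded.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fa}}\label{app:fa}
\begin{proof}
We first check that \eqref{eq:fa} is an instance of \eqref{eq:flow}.
Let $Y=(I-AR)C(I-AR)^T+ASA^T$.
The part of $\cF$ that depends on $w=(A,\Lambda)$ is $\frac12\sum_i(\log\lambda_i+Y_{ii}/\lambda_i)$.
The first two equations result when $P^{-1}$ multiplies the gradient in the $i$th row of $A$ by $\lambda_i$, and the derivative in $\lambda_i$ by $2\lambda_i^2$.
In probabilistic PCA the latter factor is $2\lambda^2/n$.

With $Z=(I-RA)(I-RA)^T+R\Lambda R^T$, the sleep loss is $\frac12\log\det S+\frac12\tr(S^{-1}Z)$ up to a constant.
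Its gradients are $-S^{-1}(A^T-RB)$ in $R$ and $\frac12S^{-1}(S-Z)S^{-1}$ in $S$.
The Fisher metric on the data is $\tr(S^{-1}\,dR\,C\,dR^T)+\frac12\tr\big((S^{-1}dS)^2\big)$, which gives the last two equations.

Up to a constant, $\cL=\frac12(\log\det B+\tr(CB^{-1}))$.
Since $\cL\le\cF$ and $\cF$ is nonincreasing, $B(t)$ stays in a compact set of positive definite matrices.
In particular, $A$ and $\Lambda$ are bounded.
At times when $\min_i\lambda_i\ge\varepsilon$, the parameter $w$ therefore lies in a fixed compact subset of $W$.
Writing the posterior as $\mathcal N(R_wx,S_w)$, we have
\[
2(\cF-\cL)=\tr(S_w^{-1}S)-\log\det(S_w^{-1}S)-\ell+\tr\big(S_w^{-1}(R-R_w)C(R-R_w)^T\big).
\]
The left side is bounded, so at those times $(R,S)$ also lies in a fixed compact subset of its domain.
Since $\dot\lambda_i\ge-a\lambda_i$, no variance reaches zero in finite time, and the solution is global.

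If $\limsup_t\min_i\lambda_i(t)>0$, the solution has an accumulation point and Theorem~\ref{thm:main}(ii) applies.
Otherwise, a subsequence of $w(t)$ converges to a model with $B\succ0$ and $\min_i\lambda_i=0$, whose loss is at most the initial free energy.
This proves (i).

In probabilistic PCA, $\ell<n$ implies $\lambda=\lambda_{\min}(B)$.
Thus $\lambda$ is bounded away from zero, and every solution converges.
By Theorem~\ref{thm:main}(iii), it remains to show that each critical point of $\cL$ is a global minimizer or a strict saddle.
The critical points were classified by \citet{tipping99}, and we verify the strictness.

The equation $\nabla_A\cL=0$ reads $(C-B)B^{-1}A=0$.
Hence $C$ and $B$ agree on the range $E$ of $A$, which is invariant under both, and their eigenvalues there exceed $\lambda$.
On $E^\perp$ we have $B=\lambda I$.
The equation $\partial_\lambda\cL=0$ says that $\lambda$ is the mean eigenvalue of $C$ on $E^\perp$.
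Let $u\in E^\perp$ be a unit eigenvector for the largest such eigenvalue $c_u\ge\lambda$.

Suppose that $\dim E<\ell$.
If $c_u=\lambda$, then $B=C$ and the point is a global minimizer.
Otherwise, take a unit vector $v\in\ker A$.
Replacing $A$ by $A+suv^T$ changes $B$ by $s^2uu^T$ and changes $\cL$ by $s^2(\lambda-c_u)/(2\lambda^2)+O(s^4)$.
The point is thus a strict saddle.

Suppose that $\dim E=\ell$ and that $C$ has a unit eigenvector $y\in E$ with eigenvalue $c_y<c_u$.
Rotating the columns of $A$ by an angle $s$ in the plane of $y$ and $u$ changes $\cL$ by
\[
\tfrac12\sin^2(s)\,(c_u-c_y)\big(c_y^{-1}-\lambda^{-1}\big).
\]
Since $c_y>\lambda$, this again gives a strict saddle.
In the remaining case, $B$ agrees with $C$ on a leading $\ell$-dimensional eigenspace and $\lambda$ is the mean of the other eigenvalues.
This is the maximum likelihood solution \citep{tipping99}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:necessity}}\label{app:necessity}
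\begin{proof}
Put $M_0=M(\theta_0)$.
Since $M_0C$ is not a multiple of the identity, there is a nonzero vector $v$ that is not an eigenvector of it.
Then $Cv$ and $M_0^{-1}v$ are linearly independent.
The Gram matrix of two independent vectors can be made any positive definite matrix by choosing the inner product.
So there is $\Sigma\succ0$ with
\begin{equation}\label{eq:negative}
(Cv)^T\Sigma^{-1}M_0^{-1}v<-b/a .
\end{equation}
Fix $u$ with $u^T\Sigma^{-1}u=1$.
For $\varepsilon>0$, consider the generative model
\[
x\sim\mathcal N(\varepsilon wu,\Sigma),\qquad h|x\sim\mathcal N\big((\theta_0+wv)^Tx,1\big),
\]
with $r=0$.
It satisfies Assumption~\ref{ass} with $\theta^*(w)=\theta_0+wv$, and $\cL(w)=\frac12\varepsilon^2w^2$ up to a constant.
In the variables $(w,e)$, the flow is
\[
\dot w=-a\big(\varepsilon^2w-v^TCe\big),\qquad
\dot e=-bM(\theta)\big(\Sigma+\varepsilon^2w^2uu^T\big)e-v\dot w .
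\]
Its only equilibrium is $(0,0)$.

Let $Z=bM_0\Sigma$, which has positive spectrum and does not depend on $\varepsilon$.
For $\lambda>0$, the vector $\big(1,-\lambda(\lambda I+Z)^{-1}v\big)$ is an eigenvector of the linearization with eigenvalue $\lambda$ provided that
\[
g(\lambda):=\lambda\big(1+a\,v^TC(\lambda I+Z)^{-1}v\big)=-a\varepsilon^2 .
\]
By \eqref{eq:negative}, $g(\lambda_0)<0$ for some small $\lambda_0>0$.
Choose $\varepsilon$ with $a\varepsilon^2<-g(\lambda_0)$.
Since $g(\lambda)\to\infty$ as $\lambda\to\infty$, the equation has a root $\lambda>\lambda_0$.
The only equilibrium is therefore linearly unstable.
A convergent solution must converge to an equilibrium, so Proposition~\ref{prop:general}(ii) completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:inexact}}\label{app:inexact}
\begin{proof}
The proofs of \eqref{eq:coercive} and of $G_w\succ0$ did not use Assumption~\ref{ass}(a).
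Hence $\cS(w,\cdot)$ has a unique minimizer, which is analytic in $w$ by the implicit function theorem.
It satisfies $\nabla\psi_w(\theta^*)=\E_{p_w}T$.
As in Lemma~\ref{lem:grad}, we get $\nabla_\theta\cS=\bar Ge$ and $\nabla_\theta V=G_\mu e$.
Also $V-\cF=\E_{\mu q_\theta}\rho_w$, so $\norm{\nabla_wV-\nabla_w\cF}_{P^{-1}}\le\varepsilon$.
Therefore
\[
\dot V=-a\,\nabla_wV^TP^{-1}\nabla_w\cF-b\,e^T\bar Ge
\le-\frac a2\norm{\nabla_wV}_{P^{-1}}^2+\frac a2\varepsilon^2-b\,\E_{x\sim p_w}D_{\rm sym}(q_\theta,q_{\theta^*}).
\]
Integrating and using $V\ge\min\cL$ gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sgd}}\label{app:sgd}
\begin{proof}
We first confine the iterates to a compact set by comparison with the flow, as in the lock-in estimates of \citet{borkar02}.
We then use $\cF$ as a Lyapunov function on that set.
Let $X$ be the vector field of \eqref{eq:flow} and $\Phi_t$ its flow.

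By Sard's theorem, $\cF$ has a regular value $f_0>\cF(z_0)$.
The critical points with $\cF\le f_0$ form a compact set $E$, by Theorem~\ref{thm:main}(ii), and $E\subset\{\cF<f_0\}$.
Let $\cK_0\subset\{\cF<f_0\}$ be a compact neighborhood of $E\cup\{z_0\}$.
By Theorem~\ref{thm:finite}, each solution starting in $\cK_0$ converges to a point of $E$.
Continuity of the flow and compactness give $t_*\ge1$ and $\delta\in(0,1)$ with the following property.
For each $z\in\cK_0$ there is $t(z)\in[1,t_*]$ such that the closed ball of radius $\delta$ around $\Phi_{t(z)}(z)$ lies in $\cK_0$.
Let $\cK$ be a closed ball containing the $1$-neighborhood of $\{\Phi_t(z):z\in\cK_0,\ 0\le t\le t_*+1\}$.

The matrices $\frac12v_iv_i^T$ are independent and bounded, with mean $G_\mu(\theta)$.
By Hoeffding's inequality, $\norm{\hat G-G_\mu}$ exceeds any fixed positive number with probability exponentially small in $s$, uniformly in $\theta$.
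Also $\norm{\hat G^{-1}}\le s$ always, and $G_\mu^{-1}$ is bounded on $\cK$.
Hence
\[
\sup_{z\in\cK}\E\norm{\hat G^{-1}-G_\mu^{-1}}^2\to0\qquad(s\to\infty).
\]
Write \eqref{eq:sgd} as $z_{k+1}=z_k+\alpha_k(X_s(z_k)+\xi_k)$, where $\xi_k$ has conditional mean zero.
While $z_k\in\cK$, the conditional second moment of $\xi_k$ is bounded uniformly in $s$.
Since $\hat G$ is independent of the dream, Lemma~\ref{lem:grad} gives
\[
X_s-X=\big(0,\,-b(\E\hat G^{-1}-G_\mu^{-1})\,\bar G\,G_\mu^{-1}\nabla_\theta\cF\big).
\]
Thus there is $c>0$ such that, for any $\varepsilon>0$ and all sufficiently large $s$,
\begin{equation}\label{eq:bias}
\norm{X_s-X}\le\varepsilon,\qquad\nabla\cF^TX_s\le-c\norm{\nabla\cF}^2\qquad\text{on }\cK.
\end{equation}

Let $\nu$ be the first index with $z_\nu\notin\cK$.
Define the martingale $U_k=\sum_{i<\min(k,\nu)}\alpha_i\xi_i$ and the event $\mathcal E=\{\sup_k\norm{U_k}\le\varepsilon\}$, with $\varepsilon\in(0,1)$ to be chosen.
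Doob's inequality bounds the probability of the complement by $c_1\varepsilon^{-2}\sum_k\alpha_k^2$.
We will take $c_0\ge\max(1,c_1)\varepsilon^{-2}$.
If $c_0\sum_k\alpha_k^2\ge1$, the theorem holds with the empty event.
We may therefore assume $\sum_k\alpha_k^2\le\varepsilon^2$, and in particular $\alpha_k\le\varepsilon$.

We claim that $\nu=\infty$ on $\mathcal E$.
Suppose that $j<\nu$ and $z_j\in\cK_0$.
Put $t_k=\sum_{i=j}^{k-1}\alpha_i$ and $y_k=\Phi_{t_k}(z_j)$.
The field $X$ is bounded and Lipschitz on $\cK$.
So for $j\le k\le\nu$ with $t_k\le t_*+1$,
\[
\norm{z_k-y_k}\le2\varepsilon+(t_*+1)(\varepsilon+c_2\varepsilon)+c_2\sum_{i=j}^{k-1}\alpha_i\norm{z_i-y_i}.
\]
The terms before the sum account for the noise, the bias and the discretization error.
The discrete Gronwall inequality gives $\norm{z_k-y_k}\le c_3\varepsilon$, with $c_3$ independent of $\varepsilon$, $s$ and $j$.
Now fix $\varepsilon$ such that $c_3\varepsilon\le\delta/2$ and $\varepsilon\max_\cK\norm X\le\delta/2$, and fix $s_0$ such that \eqref{eq:bias} holds for $s\ge s_0$.
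All these $z_k$ then lie in $\cK$, so no exit occurs while $t_k\le t_*+1$.
At the first $k$ with $t_k\ge t(z_j)$, if there is one, we have $\norm{z_k-\Phi_{t(z_j)}(z_j)}\le\delta$, so $z_k\in\cK_0$.
Induction, starting from $j=0$, proves the claim.

Let $\tilde\cF$ be a smooth compactly supported function that equals $\cF$ near $\cK$.
Its Hessian is bounded, so \eqref{eq:bias} gives, on $\{k<\nu\}$,
\[
\E\big[\tilde\cF(z_{k+1})\mid z_0,\dots,z_k\big]\le\tilde\cF(z_k)-c\,\alpha_k\norm{\nabla\cF(z_k)}^2+c_4\alpha_k^2 .
\]
Since $\tilde\cF$ is bounded, summation yields
\begin{equation}\label{eq:sum}
\E\sum_{k<\nu}\alpha_k\norm{\nabla\cF(z_k)}^2\le c_5 .
\end{equation}
By \eqref{eq:grads}, $\norm e$ is bounded on $\cK$ by a multiple of $\norm{\nabla_\theta\cF}$, and $\norm{\nabla\cL-\nabla_w\cF}$ by a multiple of $\norm e$.
Hence $\Delta_k\le c_6\norm{\nabla\cF(z_k)}^2$ for $k<\nu$.
Taking also $c_0\ge c_5c_6$ proves (i).

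For (ii), note that almost surely the sum in \eqref{eq:sum} is finite and the $L^2$-bounded martingale $U_k$ converges.
Consider such an outcome in $\mathcal E$, and suppose that $\norm{\nabla\cF(z_j)}\ge2\gamma>0$ for infinitely many $j$.
We have
\[
\norm{z_k-z_j}\le\max_\cK\norm{X_s}\sum_{i=j}^{k-1}\alpha_i+\norm{U_k-U_j},
\]
and $\nabla\cF$ is Lipschitz on $\cK$.
So there is $\delta'>0$ such that, for all large such $j$, $\norm{\nabla\cF(z_k)}\ge\gamma$ whenever $k\ge j$ and $\sum_{i=j}^{k-1}\alpha_i\le\delta'$.
Since $\sum_k\alpha_k=\infty$, the tail of the sum in \eqref{eq:sum} starting at each such $j$ is at least $\gamma^2\delta'$.
This contradicts its finiteness, so $\nabla\cF(z_k)\to0$ and $\Delta_k\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rws}}\label{app:rws}
\begin{proof}
Fix $x$ in the support of $\mu$, and abbreviate $q=q(\cdot|x)$, $\pi=p_w(\cdot|x)$ and $\omega=\pi/q$.
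Then
\[
\cF_K=\cL+\sum_x\mu(x)\Gamma_x,\qquad
\Gamma_x=-\sum_{h_1,\dots,h_K}\Big(\prod_iq(h_i)\Big)\log\Big(\frac1K\sum_i\omega(h_i)\Big).
\]
The function $\Gamma_x$ is analytic, is nonnegative by Jensen's inequality, and vanishes at $q=\pi$.
Let $Y=\omega(h_2)+\dots+\omega(h_K)$ with independent $h_i\sim q$, and $Y=0$ if $K=1$.
For $u>0$, define
\[
\zeta(u)=K\,\E\Big[\log(u+Y)-\frac u{u+Y}\Big],\qquad
\chi(u)=K\,\E\Big[\frac u{u+Y}\Big].
\]
Then $\zeta'(u)=K\,\E[u/(u+Y)^2]>0$, and $\chi$ is nondecreasing.
By the symmetry of the particles, $q^{(K)}=q\,\chi(\omega)$.
The same symmetry shows that the derivative of $\Gamma_x$ along a variation $\delta q$ with $\sum_h\delta q(h)=0$ is
\begin{equation}\label{eq:variation}
-\sum_h\delta q(h)\,\zeta(\omega(h)).
\end{equation}
Here the logarithm in $\zeta$ comes from differentiating the sampling probabilities, and the fraction from differentiating the weights.
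Now $\pi-q=q(\omega-1)$ and $q^{(K)}-q=q(\chi(\omega)-1)$, with $\E_q\omega=\E_q\chi(\omega)=1$.
Along \eqref{eq:rws}, we therefore have
\[
\frac{d\cF_K}{dt}=-a\norm{\nabla_w\cF_K}_{P^{-1}}^2
-\sum_x\Big(b\,p_w(x)\Cov_q\big(\omega,\zeta(\omega)\big)+b'\mu(x)\Cov_q\big(\chi(\omega),\zeta(\omega)\big)\Big).
\]
Both covariances are nonnegative, since they pair nondecreasing functions of the same random variable.
This proves monotonicity.

Since $\cL\le\cF_K$, the parameter $w(t)$ stays in a compact set.
Moreover,
\[
\dot q(h|x)\ge\frac{b\,p_w(x,h)}{\mu(x)}-\Big(\frac b{\mu(x)}+b'\Big)q(h|x),
\]
so all table entries stay bounded away from zero.
The solution thus remains in a compact subset of the domain.

It remains to verify \eqref{eq:descent} on compact sets, in affine coordinates on the tables.
On such a set, $\zeta'\ge c>0$ between the smallest and largest weights, so
\[
\Cov_q(\omega,\zeta(\omega))\ge c\Var_q(\omega)\ge c\norm{q-\pi}^2 .
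\]
By \eqref{eq:variation}, the left side is the derivative of $\Gamma_x$ in the direction $q-\pi$.
The Cauchy--Schwarz inequality therefore bounds $\norm{q-\pi}$ by a multiple of $\norm{\nabla_q\Gamma_x}$.
Conversely, $\nabla_q\Gamma_x$ and $\dot q$ are smooth and vanish at $q=\pi$, so their norms are at most a multiple of $\norm{q-\pi}$.
Together with the formula for $d\cF_K/dt$, these estimates give \eqref{eq:descent} for $f=\cF_K$.

By Proposition~\ref{prop:general}(i), the solution is global and converges to a critical point of $\cF_K$.
The estimates above show that $q=\pi$ there.
Each $\Gamma_x$ then attains its minimum value zero, so $\nabla_w\Gamma_x=0$ and $\nabla\cL=\nabla_w\cF_K=0$.
\end{proof}

\end{document}
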